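# The Curse of Dimensionality in Lipschitz Drift Estimation Falls on Single Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent paths are needed to estimate the drift of a $d$-dimensional diffusion when this drift is only known to be Lipschitz. For a standard Gaussian initial law, identity diffusion coefficient and a large universal Lipschitz constant, we prove that one prescribed bounded component cannot be estimated to a fixed accuracy from $\exp(d^c)$ paths. The difficulty comes from the other components: if they are known, the risk from $N$ paths is at most of order $\log d/\log N$. This rate is also minimax for the risk averaged over all components, with none of them known. At fixed accuracy, polynomially many paths therefore suffice for most components, but not for all. The lower bound places the process at a sharp decoding threshold, where a vanishing uncertainty in many components becomes a constant error in one.

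## 1 Introduction

We consider the $\mathbb R^d$-valued diffusion
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad t\in[0,1],\tag{1.1}$$
with Lipschitz coefficients. The data are $N$ independent copies $X^{(1)},\dots,X^{(N)}$ of $X$, recorded at the times $t_m=m\Delta$, where $\Delta=1/M$.

Zhao, Liu and Hoffmann (2025) estimate $b$ one component at a time with neural networks. Their rate has a dimension-free exponent when the target component is compositional, the others being merely Lipschitz. Their experiments estimate $b^1$ with $X_0\sim\mathcal N(0,I_d)$ and $\sigma=I_d$, up to $d=50$.

In that setting $X_t$ is a Lipschitz function of Gaussian noise. Under a Gaussian design, every Lipschitz function can be learned to fixed accuracy from polynomially many samples. Is a structural assumption then needed at all to avoid the curse of dimensionality? We show that it is needed for a prescribed component, and is not needed for the average over components.

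### 1.1 Literature Review

For fixed $d$, drift estimation from independent paths is studied by Comte and Genon-Catalot (2020), Denis, Dion-Blanc and Martinez (2021) and Huang (2026). Compositional rates originate with Schmidt-Hieber (2020) and were carried over to mixing diffusions by Oga and Koike (2024). Lower bounds of this kind let $N\to\infty$ with $d$ fixed, so they do not determine the sample size needed at fixed accuracy as $d$ grows.

The closest work is Bizeul and Klartag (2025). They obtain the minimax rate $\log d/\log N$ for scalar Lipschitz regression under a Gaussian design. They also cover possibly unknown log-concave designs with the Gaussian rate of polynomial approximation; see [GR] for strongly log-concave measures. Our Theorem 2.2 borrows their use of Hermite truncation and random polynomials. In (1.1), however, the design depends on the unknown drift and need not be log-concave.

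Our main construction uses the threshold effect of nonlinear modulation (Shannon 1949). Related sharp transitions appear in Tillich and Zémor (2004) and in the all-or-nothing literature (Niles-Weed and Zadik 2021). Lemma 3.4 adapts the convexity and replica-exchange argument for overlap concentration (Barbier and Macris 2019). We know of no earlier use of such a threshold to prove a sample-size lower bound for Lipschitz regression.

### 1.2 Contribution and Organization of This Paper

The main result is the lower bound of Theorem 2.1. Theorem 2.2 shows that the difficulty disappears when the other components are revealed or when the risk is averaged. Corollary 2.4 shows that the polynomial sample complexity of Bizeul and Klartag does not extend to unknown designs satisfying a dimension-free logarithmic Sobolev inequality.

Section 2 states the results and Section 3 proves the main one. Appendix A proves the auxiliary lemmas and Theorem 2.2.

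### 1.3 Notations

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the norm of a multilinear map, and $\|V\|=(\mathbb E|V|^2)^{1/2}$. The constants $c,C$ may change between lines and never depend on $d,N,M$. We use four standard facts; see Vershynin (2018) for Gaussian tools.

- **(F1)** An $a$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2a^2}$. The same holds on Wiener space with the Cameron–Martin norm, which dominates the supremum norm on $[0,1]$.
- **(F2)** (Sudakov–Fernique.) If $\Phi$ is $a$-Lipschitz on a subset of a ball of radius $r$ in $\mathbb R^p$ and $\xi$ is standard Gaussian, then $\mathbb E\sup_w\langle\xi,\Phi(w)\rangle\le ar\sqrt p$.
- **(F3)** For every event $E$, $P(E)\log(1/P_0(E))\le \mathrm{KL}(P|P_0)+\log2$.
- **(F4)** If $\xi\sim\mathcal N(0,sI)$, $s\ge1$, is independent of $(A,A',V)$, then the laws of $(A+\xi,V)$ and $(A'+\xi,V)$ are within $\mathbb E[|A-A'|\wedge1]$ in total variation.

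## 2 Mathematical Setting and Main Result

### 2.1 Estimator and Loss Functions

Let $X$ be a test path independent of the data. The component risk and the averaged risk are
$$\mathcal R(\hat f,b^i)=\frac1M\sum_{m=0}^{M-1}\mathbb E\big(\hat f(X_{t_m})-b^i(X_{t_m})\big)^2,\qquad \overline{\mathcal R}(\hat b,b)=\frac1d\sum_{i=1}^d\mathcal R(\hat b^i,b^i).$$
The first is the risk of Zhao, Liu and Hoffmann without their restriction to $[0,1]^d$, a cube of exponentially small Gaussian mass. The upper bounds below use least squares on increments over a finite dictionary. The lower bounds hold for all estimators, even those based on continuous observation.

### 2.2 Assumptions and Main Result

Throughout, $d,N,M\ge2$ and $L\ge1$.

**Assumption 1.** $X_0=\Lambda(G_0)$ with $G_0\sim\mathcal N(0,I_d)$ independent of $B$. The maps $b,\sigma,\Lambda$ are $L$-Lipschitz, and their values at $0$ have norm at most $L\sqrt d$.

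**Assumption 2.** $X_0\sim\mathcal N(0,I_d)$, $\sigma=I_d$ and $\sup|b^1|\le1$.

Let $\mathcal M_d(L)$ be the set of models satisfying Assumption 1, and $\mathcal M_d^0(L)$ the set satisfying both assumptions.

**Theorem 2.1.** *There are universal constants $L_0,c,d_0>0$ such that, for $d\ge d_0$, every $M$ and every $N\le\exp(d^{1/7000})$,*
$$\inf_{\hat f}\ \sup_{\mathcal M^0_d(L_0)}\mathcal R(\hat f,b^1)\ge c .$$

**Theorem 2.2.** *The following bounds hold with $C$ depending only on $L$ and with $c>0$ universal.*

*(i) If $b^2,\dots,b^d$ are known, there is an estimator such that, on $\mathcal M_d^0(L)$,*
$$\mathcal R(\hat f,b^1)\le C\Big(\frac{\log d}{\log N}+d\Delta\Big).$$

*(ii) With $b,\sigma,\Lambda$ all unknown, there is an estimator such that, on $\mathcal M_d(L)$,*
$$\overline{\mathcal R}(\hat b,b)\le C\Big(\frac{\log d}{\log N}+\Delta\Big).$$

*(iii) For large $d$ and $d\le N\le e^{\sqrt d}$,*
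$$\inf_{\hat b}\sup_{\mathcal M^0_d(1)}\overline{\mathcal R}(\hat b,b)\ge c\,\frac{\log d}{\log N}.$$

*Remark 2.3.* By (ii) and Markov's inequality, $d^{C/\varepsilon^2}$ paths with $C/\varepsilon^2$ observations each give risk at most $\varepsilon$ for all but $\varepsilon d$ components. Theorem 2.1 shows that exceptional components are unavoidable. We have not optimized its exponent, and we do not know whether it holds for small Lipschitz constants. No computational efficiency is claimed in Theorem 2.2.

**Corollary 2.4.** *Let $d,N$ be as in Theorem 2.1. Consider any estimator based on $N$ noiseless pairs $(x_n,f(x_n))$, with the $x_n$ i.i.d. from an unknown law $\mu$ on $\mathbb R^d$. There are a law $\mu$ with logarithmic Sobolev constant at most $C$ and an $L_0$-Lipschitz $f:\mathbb R^d\to[-1,1]$ such that $\mathbb E\|\hat f-f\|_{L^2(\mu)}^2\ge c$. Here $c,C$ are universal.*

## 3 Proof of the Main Result

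The proof has two steps. Proposition 3.1 constructs a Gaussian channel and a label that no decoder predicts well at a critical amplitude. At a slightly larger amplitude, a Lipschitz decoder does better by a constant.

Proposition 3.5 places this channel in a diffusion. Unknown drift components add a little noise to the channel. The function $b^1$ uses those components to cancel part of the noise, and so operates above the threshold. An estimator cannot cancel it and stays at or below the threshold.

### 3.1 A Lipschitz Decoder at a Sharp Threshold

Set $\rho=1/100$, $\delta=\rho/8$ and $\eta=\delta/2000$. Let $\omega$ be a large universal constant, chosen below, and put $\tau=(\eta/4\omega)^2$. The integer $p$ tends to infinity, and $D=p^7$.

Let $Z$ be a Brownian motion in $\mathbb R^p$ with $Z_0\sim\mathcal N(0,I_p)$, and write $W=(Z_s)_{s\le\tau}$. Let $\Pi$ be the projection onto the centered ball of radius $2\sqrt p$, and $\chi$ the symmetric triangular probability density supported on $[0,\tau]$. With the map $\varphi:\mathbb R^p\to\mathbb R^{2D}$ of Lemma 3.2 below, define
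$$v_s=\frac{\omega\Pi(Z_s)}{\sqrt p},\qquad v=v_0,\qquad U=\int_0^\tau\chi(s)\varphi(v_s)\,ds .$$
For $t_*\in[1/2,1]$ and an amplitude $\lambda\ge0$, the observation is
$$O_\lambda=\Sigma_\lambda+(\xi,\tilde\xi),\qquad \Sigma_\lambda=\Big(\lambda\sqrt p\,U,\ \frac{\Pi(Z_\tau)}{\sqrt{t_*-\tau}}\Big),$$
where $(\xi,\tilde\xi)$ is standard Gaussian and independent of $W$. We call its first block $x=\lambda\sqrt p\,U+\xi$.

**Proposition 3.1.** *There are universal $\omega,C,\varepsilon_0>0$ with the following property. For large $p$ and every $t_*\in[1/2,1]$, there is $\lambda_*\in[1,C]$ such that, for each $h\in[p^{-1/5},\delta^2/4]$,*
$$\inf_{g}\|g(O_{\lambda_*})-\Upsilon\|\ \ge\ \|F(O_{\lambda_*+h})-\Upsilon\|+\varepsilon_0$$
*for some $1$-Lipschitz function $F$ and some label $\Upsilon=\Upsilon(Z_0)$, both with values in $[-1,1]$. The infimum is over all measurable $g$.*

We need three lemmas, proved in Appendix A.

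**Lemma 3.2.** *For fixed $\omega$ and large $p$, there is a smooth map $\varphi$ with $|\varphi|\equiv1$ such that, everywhere,*
$$\|\nabla\varphi\|_{\rm op}\le2,\quad\|\nabla^2\varphi\|_{\rm op}\le2,\quad\|\nabla^3\varphi\|_{\rm op}\le4,\quad|\nabla\varphi\,u|^2\ge\tfrac34|u|^2 .$$
*Moreover, if $|w|,|w'|\le2\omega$ and $|\varphi(w)-\varphi(w')|\le4\delta$, then $|w-w'|\le\rho$.*

In particular $|\Sigma_\lambda|^2\le(\lambda^2+16)p$. Since $|U-\varphi(v)|\le2\omega p^{-1/2}\int\chi(s)|Z_s-Z_0|\,ds$, a second-moment bound and (F1) give
$$\|U-\varphi(v)\|\le\eta,\qquad \mathbb P(|U-\varphi(v)|>\eta)\le e^{-p/2}.\tag{3.1}$$
Let $\mathsf m(\lambda)=\|U-\mathbb E[U|O_\lambda]\|^2$. This function is continuous and nonincreasing.

**Lemma 3.3.** *If $\log\omega\ge19$ and $p$ is large, there is $\lambda_*$ with $\mathsf m(\lambda_*)=\delta^2$ and $\sqrt{\log\omega-18}\le\lambda_*\le8\omega/\delta^2$.*

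**Lemma 3.4.** *Let $h\in[p^{-1/5},\delta^2/4]$. Given $O_{\lambda_*+h}$, draw $W'$ from the posterior law of $W$, conditionally independently of $W$, and set $v'=v(W')$. Then $\mathbb P(|v-v'|>\rho)\le C\exp(-cp^{3/5})$, where $c,C$ depend only on $\omega$.*

*Proof of Proposition 3.1.* Put $\lambda=\lambda_*+h$.

**Good outcomes.** Call an outcome $(W,\xi,\tilde\xi)$ good if:

1. the posterior at $O_\lambda$ gives mass at most $\exp(-p^{0.55})$ to $\{|v'-v|>\rho\}$;
2. $|Z_0|\le2\sqrt p$ and $|U-\varphi(v)|\le\eta$;
3. $|\nabla\varphi(v)^\top\xi|\le C_1\sqrt p$ and $\sup_{|w-v|\le1}\|\nabla^2\langle\xi,\varphi\rangle(w)\|_{\rm op}\le C_1\sqrt p$.

The first two conditions hold with probability $1-o(1)$, by Lemma 3.4, Markov's inequality, (F1) and (3.1). For the third, condition on $v$. Apply (F2) and (F1) to the maps $u\mapsto\nabla\varphi(v)u$ and $(w,u,u')\mapsto\nabla^2\varphi(w)[u,u']$, with each variable in a ball of radius one. By Lemma 3.2, condition 3 holds with probability $1-o(1)$ for a constant $C_1\ge1$ that does not depend on $\omega$.

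We now fix $\omega$ so large that Lemma 3.3 gives $C_1/\lambda_*\le\delta/800$.

**Local decoding.** Fix a good outcome and let $\ell_x(w)=\langle x,\varphi(w)\rangle/(\lambda\sqrt p)$. Since $|\varphi|\equiv1$, we have $\nabla\varphi^\top\varphi=0$ and $\langle\varphi,\nabla^2\varphi[u,u]\rangle=-|\nabla\varphi\,u|^2$. For $|w-v|\le3\rho$ and $|u|=1$, it follows that
$$\nabla^2\ell_x(w)[u,u]\le-\tfrac34+2(\eta+6\rho)+\frac{C_1}\lambda\le-\tfrac12,\qquad|\nabla\ell_x(v)|\le2\eta+\frac{C_1}{\lambda}\le\frac\delta{400}.$$
Thus $\ell_x$ has a unique maximizer $\hat v$ on this ball. It satisfies $|\hat v-v|\le\delta/100$, so it is a critical point. Put $\hat z=\sqrt p\,\hat v/\omega$ and $\varepsilon=\delta/(4\omega)$. Then
$$|\hat z-Z_0|\le\varepsilon\sqrt p/25.\tag{3.2}$$

**Dependence on the observation.** Take two good outcomes with observations $O,O^\circ$ such that $|O-O^\circ|\le1$. The posterior at a point $o$ has density proportional to $\exp(\langle o,\Sigma_\lambda'\rangle-|\Sigma_\lambda'|^2/2)$ with respect to the prior. The two posteriors therefore have density ratio at most $e^{C\sqrt p}$.

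By condition 1, the posterior at $O^\circ$ gives mass greater than $1/2$ to each of the balls of radius $\rho$ around $v$ and $v^\circ$. Hence $|v-v^\circ|\le2\rho$ and $|\hat v^\circ-v|\le3\rho$. Strong concavity now gives
$$\tfrac12|\hat v-\hat v^\circ|\le|\nabla\ell_x(\hat v^\circ)|=|\nabla\ell_x(\hat v^\circ)-\nabla\ell_{x^\circ}(\hat v^\circ)|\le\frac{2|x-x^\circ|}{\lambda\sqrt p}.$$
So $|\hat z-\hat z^\circ|\le|O-O^\circ|$. In particular, on good outcomes $\hat z$ is determined by the observation.

Write $[\cdot]_R$ for truncation to $[-R,R]$, and choose a constant $R\ge1$ with $\|Z_{0,1}-[Z_{0,1}]_R\|\le\varepsilon/2$. Each $[\hat z_j]_R$ is a $2R$-Lipschitz function on the set of good observations: the bound above handles pairs within distance one, and boundedness handles the others. Extend it to a $2R$-Lipschitz function $F_j$ on the whole space, with values in $[-R,R]$. By (3.2), the errors $e_j=\|F_j(O_\lambda)-[Z_{0,j}]_R\|$ satisfy, for large $p$,
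$$\Big(\sum_je_j^2\Big)^{1/2}\le\varepsilon\sqrt p/20 .$$

**The critical amplitude.** For every measurable $\mathbb R^p$-valued $g$, (3.1) gives
$$\delta\le\big\|U-\varphi\big(\omega\Pi(g(O_{\lambda_*}))/\sqrt p\big)\big\|\le\eta+\frac{2\omega}{\sqrt p}\|g(O_{\lambda_*})-Z_0\|.$$
Thus $\|g(O_{\lambda_*})-Z_0\|\ge\varepsilon\sqrt p$. The errors $a_j=\inf_g\|g(O_{\lambda_*})-[Z_{0,j}]_R\|$ therefore satisfy $(\sum_ja_j^2)^{1/2}\ge\varepsilon\sqrt p/2$.

By Minkowski's inequality, $a_j\ge e_j+\varepsilon/4$ for some $j$. Take $F=F_j/(2R)$, $\Upsilon=[Z_{0,j}]_R/(2R)$ and $\varepsilon_0=\varepsilon/(8R)$. ∎

### 3.2 Lower Bound of $\mathcal R(\hat f,b^1)$

Set
$$p=\lfloor d^{1/63}\rfloor,\quad q=\lfloor p^{1/100}\rfloor,\quad J=p^{20},\quad Q=p^{30},\quad H=p^{62}.$$

**Noise that can be partly cancelled.** For $y\in\mathbb R^q$, let $\pi(y)=1\wedge\min_a|y_a|$. We use *keys* $K^{l,i}\in\mathbb R^q$ and *tables* $\theta^{l,i}:\{\pm1\}^q\to\mathbb R$, for $l\le2D$ and $i\le J$. All table entries are i.i.d. $\mathcal N(0,1)$. Define $r_\theta(K)\in\mathbb R^{2D}$ by
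$$r_\theta(K)_l=\frac1{q\sqrt J}\sum_{i=1}^J\theta^{l,i}(\operatorname{sgn}K^{l,i})\,\pi(K^{l,i}).$$
The function $\pi$ is $1$-Lipschitz and vanishes on the boundaries of the orthants. If all entries have modulus at most $q$, then $r_\theta$ is $1$-Lipschitz and $|r_\theta|\le\sqrt{2DJ}$.

Each key will move as a Brownian motion $Y$ started from $\mathcal N(0,I_q)$. Put
$$\Gamma(s,s')=q^{-2}\,\mathbb E\big[\pi(Y_s)\pi(Y_{s'})\mathbf 1\{\operatorname{sgn}Y_s=\operatorname{sgn}Y_{s'}\}\big],$$
$$\nu(t)=\int_0^t\!\!\int_0^t\Gamma(s,s')\,ds\,ds',\qquad\alpha=\int_0^{t_*}\Gamma(s,t_*)\,ds,\qquad\nu_+=\nu(t_*)-2\alpha^2+\alpha^2\Gamma(t_*,t_*).$$
Since $0\le\Gamma\le q^{-2}$, the function $\nu$ is nondecreasing and $\alpha\le q^{-2}$.

We also have $\mathbb P(\pi(Y_{t_*})<1/(4q))\le1/4$. For $|s-t_*|\le1/(256q^3)$, Markov's inequality gives $\mathbb P(|Y_s-Y_{t_*}|>1/(8q))\le1/4$. Hence $\Gamma(s,t_*)\ge cq^{-4}$ for such $s$, and $\alpha\ge cq^{-7}$.

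For fixed $t$, there are standard Gaussian vectors $\zeta,\zeta_+$, each independent of the key paths, such that
$$\int_0^tr_\theta(K_s)ds=\sqrt{\nu(t)}\,\zeta+o_P(1),\qquad\int_0^{t_*}r_\theta(K_s)ds-\alpha r_\theta(K_{t_*})=\sqrt{\nu_+}\,\zeta_++o_P(1),\tag{3.3}$$
where the errors are measured in Euclidean norm. Indeed, given the key paths, either left-hand side has independent centered Gaussian coordinates. Each conditional variance is an average of $J$ i.i.d. variables in $[0,4]$, with mean $\nu(t)$ or $\nu_+$ respectively. Dividing by the conditional standard deviations defines $\zeta$ and $\zeta_+$. Since $|\sqrt a-\sqrt{a'}|^2\le|a-a'|$, the mean squared errors are at most $8D/\sqrt J\to0$.

Define
$$\varsigma_*^2=1+t_*+\nu(t_*),\qquad\varsigma_+^2=1+t_*+\nu_+,\qquad h=\lambda_*(\varsigma_*/\varsigma_+-1).$$
Then $cq^{-14}\le h\le Cq^{-4}$. For large $p$, Proposition 3.1 applies to this $h$ and provides $F$ and $\Upsilon$.

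**The drift.** The gap between the two amplitudes lasts only a short time, so we use many copies of the channel in succession. Cut $[1/2,1)$ into $2Q$ equal half-open intervals. Either the odd ones or the even ones contain at least $M/6$ of the times $t_0,\dots,t_{M-1}$. Call these intervals $I_1,\dots,I_Q$. The functions $\psi_j(t)=(1-8Q\operatorname{dist}(t,I_j))_+$ have supports with disjoint interiors.

The state consists of the following blocks.

- A *clock* of $H$ coordinates, each with drift $1$. Their average is denoted by $\mathsf c$.
- For each $j\le Q$, a *module* $(Z,S,K)\in\mathbb R^p\times\mathbb R^{2D}\times\mathbb R^{2DJq}$. It has its own independent tables, and its $t_*$ is the left endpoint of $I_j$. The blocks $Z$ and $K$ have zero drift, and $S$ has drift
$$\lambda_*\varsigma_*\sqrt p\;\chi(\mathsf c)\,\varphi\big(\omega\Pi(Z)/\sqrt p\big)+r_\theta(K).$$
- The first coordinate, with drift $b^1=\sum_j\psi_j(\mathsf c)f_j$. Here $f_j$ is the following function of module $j$:
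$$f_j=F\Big(\frac{S-\alpha r_\theta(K)}{\varsigma_+},\ \frac Z{\sqrt{t_*-\tau}}\Big).$$

For large $p$, a module has at most $p^{28}$ coordinates, so at most $p^{63}\le d$ coordinates are used. The remaining ones have zero drift. Call the resulting drift $b_\theta$. It is bounded and Lipschitz for every $\theta$.

Let $\Omega_0$ be the event that all table entries have modulus at most $q$. Then $\mathbb P(\Omega_0^c)\le2d\,2^qe^{-q^2/2}\to0$. On $\Omega_0$, we bound the Jacobian of $b_\theta$ in three parts:

- The module-to-module part is block diagonal, with blocks of operator norm at most $C$.
- The gradient of $b^1$ in the module variables has norm at most $C$.
- Since $|\nabla\mathsf c|=H^{-1/2}$, the clock columns have norm at most $C(\sqrt{Qp}+Q)/\sqrt H\le C$.

Also $|b_\theta(0)|\le\sqrt d$ and $|b_\theta^1|\le1$. On $\Omega_0$, the model therefore belongs to $\mathcal M_d^0(L_0)$ for a universal $L_0$.

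**Proposition 3.5.** *Let $N\le\exp(d^{1/7000})$. Let $\hat f$ take values in $[-1,1]$ and be computed from the continuous training paths and the values of $b_\theta^1$ along them. Averaging also over $\theta$,*
$$\|\hat f(X_t)-b^1_\theta(X_t)\|\ge\varepsilon_0-o(1),$$
*uniformly in $\hat f$, $j$ and $t\in I_j$.*

*Proof.* All module quantities refer to module $j$ of the test path. Its clock satisfies $\sup_s|\mathsf c_s-s|=O_P(H^{-1/2})$. For $t\ge t_*$, this gives
$$S_t=S_0+B^S_t+\lambda_*\varsigma_*\sqrt p\,U+\int_0^tr_\theta(K_s)\,ds+o_P(1).\tag{3.4}$$

*The drift is above the threshold.* Since $Q/\sqrt H\to0$, we have $b_\theta^1(X_t)=f_j(X_t)+o_P(1)$. On $\Omega_0$, the module moves by $O_P(p^{14}/\sqrt Q)=o_P(1)$ between $t_*$ and $t$. Hence $f_j(X_t)=f_j(X_{t_*})+o_P(1)$. By (3.3) and (3.4),
$$\frac{S_{t_*}-\alpha r_\theta(K_{t_*})}{\varsigma_+}=(\lambda_*+h)\sqrt p\,U+\xi+o_P(1),$$
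where $\xi=(S_0+B^S_{t_*}+\sqrt{\nu_+}\zeta_+)/\varsigma_+$ is standard Gaussian and independent of $Z$. Take $\tilde\xi=(Z_{t_*}-Z_\tau)/\sqrt{t_*-\tau}$, and note that $\Pi(Z_\tau)=Z_\tau$ with probability $1-o(1)$. Since $F$ is bounded and Lipschitz,
$$\|b^1_\theta(X_t)-\Upsilon\|\le\|F(O_{\lambda_*+h})-\Upsilon\|+o(1).\tag{3.5}$$

*The estimator is not.* We modify the joint law of the data, $X_t$ and $\Upsilon$ three times, each at a cost $o(1)$ in total variation.

First, we generate the test path with an independent copy of $\theta$. The key paths do not depend on $\theta$. A path, together with the values of $b^1_\theta$ along it, uses only the table entries indexed by the orthants that its keys visit.

Two independent copies of a key visit no common orthant if, in some coordinate, one stays positive and the other stays negative on $[0,1]$. In each coordinate this has a universal probability $c_0>0$, independently across coordinates. The test path therefore shares no entry with the training paths, except with probability at most $Nd(1-c_0)^q$. This tends to zero because $q\sim d^{1/6300}$. Given all initial values and Brownian motions, disjoint sets of entries are independent, which justifies the modification. The data are now independent of $(X_t,\Upsilon)$.

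Second, we delete the term $\int_0^t\psi_j(\mathsf c_s)f_j(X_s)\,ds$ from $X_t^1$. Its modulus is at most $1/Q+2\sup_s|\mathsf c_s-s|=o_P(1)$. No drift depends on the first coordinate, so (F4) applies with the noise $X_0^1+B_t^1$.

Third, the noise $S_0+B_t^S$ now enters only $S_t$. By (3.3), (3.4) and (F4), we may replace $S_t$ by
$$\lambda_*\varsigma_*\sqrt p\,U+S_0+B_t^S+\sqrt{\nu(t)}\,\zeta .$$

After these modifications, $(S_t,Z_t,\Upsilon)$ is independent of the data and of all other coordinates of $X_t$. The noise in $S_t$ has variance $1+t+\nu(t)\ge\varsigma_*^2$, and $Z_t$ is $Z_{t_*}$ plus independent noise. Outside the event $\Pi(Z_\tau)\ne Z_\tau$, the pair $(S_t,Z_t)$ can thus be generated from $O_{\lambda_*}$ and independent randomness. Consequently
$$\|\hat f(X_t)-\Upsilon\|\ge\inf_g\|g(O_{\lambda_*})-\Upsilon\|-o(1).$$
Subtract (3.5) and apply Proposition 3.1. ∎

*Proof of Theorem 2.1.* Truncating $\hat f$ to $[-1,1]$ does not increase its risk. By Proposition 3.5, the risk averaged over $\theta$ is at least $\varepsilon_0^2/6-o(1)$. The event $\Omega_0^c$ contributes at most $4\mathbb P(\Omega_0^c)=o(1)$. For large $d$, some $\theta\in\Omega_0$ therefore has risk at least $\varepsilon_0^2/12$. ∎

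*Proof of Corollary 2.4.* Fix $t\in I_1$, let $\mu$ be the law of $X_t$ under $b_\theta$, and let $f=b^1_\theta$. Proposition 3.5 gives the lower bound for some $\theta\in\Omega_0$, as above. By Gronwall's lemma, $X_t$ is a $\sqrt2e^{L_0}$-Lipschitz function of $(X_0,B)$. Hence $\mu$ inherits the Gaussian logarithmic Sobolev inequality with a universal constant. ∎

## A Detailed Proofs

### A.1 Proofs of the Lemmas

*Proof of Lemma 3.2.* We use random Fourier features (Rahimi and Recht 2007). Let $a_1,\dots,a_D$ be i.i.d. $\mathcal N(0,I_p)$ and set
$$\varphi(w)=D^{-1/2}\big(e^{\mathrm i\langle a_l,w\rangle}\big)_{l\le D}\in\mathbb C^D=\mathbb R^{2D}.$$
Write $T_j(u)=D^{-1}\sum_l\langle a_l,u\rangle^{2j}$. Then $|\nabla\varphi\,u|^2=T_1(u)$, and Hölder's inequality gives $\|\nabla^j\varphi\|_{\rm op}^2\le\sup_{|u|=1}T_j(u)$.

For $j\le3$, the tensor $D^{-1}\sum_la_l^{\otimes2j}$ has mean squared Frobenius deviation $O(p^6/D)\to0$. Hence $T_1,T_2,T_3$ converge in probability to $1,3,15$, uniformly on the unit sphere.

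Next, $|\varphi(w)-\varphi(w')|^2=2-2D^{-1}\sum_l\cos\langle a_l,w-w'\rangle$. Symmetrization and contraction give
$$\mathbb E\sup_{|u|\le4\omega}\Big|D^{-1}\sum_l\cos\langle a_l,u\rangle-e^{-|u|^2/2}\Big|\le C\omega\sqrt{p/D}\to0.$$
Since $2(1-e^{-\rho^2/2})\ge\rho^2/2>(4\delta)^2$, all the stated properties hold with probability tending to one. Fix one such realization. ∎

*Proof of Lemma 3.3.* Let $\hat U$ be the projection of $x/(\lambda\sqrt p)$ onto the closed convex hull of $\{\varphi(w):|w|\le2\omega\}$. This hull contains $U$, so $\lambda\sqrt p\,|\hat U-U|^2\le2\langle\xi,\hat U-U\rangle$. By (F2), $\mathsf m(\lambda)\le8\omega/\lambda$.

Conversely, suppose $\mathsf m(\lambda)\le\delta^2$. Let $\bar v$ minimize $|\varphi(w)-\mathbb E[U|O_\lambda]|$ over $|w|\le2\omega$. By Markov's inequality and (3.1), $|\varphi(\bar v)-\varphi(v)|\le2(3\delta/2+\eta)\le4\delta$ with probability at least $5/9-o(1)$. By Lemma 3.2, the event
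$$\{|\bar v-v|\le\rho,\ |Z_0|\le2\sqrt p\}$$
has probability at least $1/2$.

If $O_\lambda$ were independent of $W$, a volume bound would give this event probability at most $(\sqrt e\rho/\omega)^p\le\omega^{-p}$. The mutual information between $W$ and $O_\lambda$ is at most $\mathbb E|\Sigma_\lambda|^2/2$. Thus (F3) gives
$$\tfrac p2\log\omega\le\tfrac p2(\lambda^2+16)+\log2,$$
so $\lambda^2\ge\log\omega-18$. In particular $\mathsf m(0)>\delta^2$, and continuity completes the proof. ∎

*Proof of Lemma 3.4.* Primes denote functions of $W'$. With $(W,\xi,\tilde\xi)$ fixed, put
$$\mathcal H_\lambda(W')=\langle(\xi,\tilde\xi),\Sigma'_\lambda-\Sigma_\lambda\rangle-\tfrac12|\Sigma_\lambda'-\Sigma_\lambda|^2,\qquad\mathcal Z(\lambda)=\mathbb E'e^{\mathcal H_\lambda(W')},$$
where $\mathbb E'$ integrates against the prior. The posterior density is $e^{\mathcal H_\lambda}/\mathcal Z(\lambda)$, and $\mathcal I(\lambda)=-\mathbb E\log\mathcal Z(\lambda)$ is the mutual information between $W$ and $O_\lambda$.

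In a Gaussian channel $\sqrt\gamma\,U+\xi$, the derivative of the mutual information in $\gamma$ is half the minimum mean squared error (Guo, Shamai and Verdú 2005). Applied conditionally on the second block of $O_\lambda$, this gives
$$\tfrac{d}{d\lambda}\mathcal I(\lambda)=\lambda p\,\mathsf m(\lambda).\tag{A.1}$$

Next, write
$$\log\mathcal Z(\lambda)=\Phi(O_\lambda)-\langle(\xi,\tilde\xi),\Sigma_\lambda\rangle-\tfrac12|\Sigma_\lambda|^2,\qquad\Phi(o)=\log\mathbb E'e^{\langle o,\Sigma'_\lambda\rangle-|\Sigma'_\lambda|^2/2}.$$
For bounded $\lambda$, the vector $\Sigma_\lambda$ has norm at most $C\sqrt p$ and is $C$-Lipschitz in $W$ for the supremum norm. The first and third terms are therefore $C\sqrt p$-Lipschitz in $(W,\xi,\tilde\xi)$. Given $W$, the second is centered Gaussian with variance at most $Cp$. By (F1),
$$\mathbb P\big(|\log\mathcal Z(\lambda)+\mathcal I(\lambda)|>u\big)\le6e^{-cu^2/p}.\tag{A.2}$$

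Now fix $\lambda=\lambda_*+h\ge1$ and let
$$A=\partial_\lambda\mathcal H_\lambda=\sqrt p\,\langle\xi,U'-U\rangle-\lambda p|U'-U|^2 .$$
The function $\mathcal H_\lambda$ is quadratic in $\lambda$, and $|U'-U|\le2$. Hence $-hA\le\mathcal H_{\lambda_*}-\mathcal H_\lambda+2h^2p$, and
$$\mathbb E[e^{-hA}\mid W,\xi,\tilde\xi]\le e^{2h^2p}\,\mathcal Z(\lambda_*)/\mathcal Z(\lambda).$$
By (A.1), $\mathcal I(\lambda)-\mathcal I(\lambda_*)\le h\lambda p\delta^2$. Apply (A.2) at both amplitudes with $u=hp\delta^2/6$, and then the conditional Markov inequality with factor $e^u$. Outside an event of probability $Ce^{-ch^2p}$,
$$-A\le p(\lambda\delta^2+2h+\delta^2/2)\le2\lambda p\delta^2.\tag{A.3}$$

Let $A^\circ$ be obtained from $A$ by exchanging $W$ and $W'$ while keeping $O_\lambda$ fixed. It has the same law as $A$, so it also satisfies (A.3) with the same probability. Substituting $\xi=x-\lambda\sqrt p\,U$ gives the identity
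$$A+A^\circ=-\lambda p|U-U'|^2 .$$
Thus $|U-U'|\le2\delta$ outside an event of probability $Ce^{-ch^2p}$. Together with (3.1) for $W$ and $W'$, this gives $|\varphi(v)-\varphi(v')|\le2\delta+2\eta\le4\delta$. We conclude by Lemma 3.2 and $h^2p\ge p^{3/5}$. ∎

### A.2 Proof of Theorem 2.2 (i) and (ii)

Here constants depend on $L$. Set $(f,\iota)=(b^1,1)$ in case (i) and $(f,\iota)=(b,d)$ in case (ii). In case (i), all models considered have the given components $b^2,\dots,b^d$.

Fix an integer $k\ge1$ with $\kappa:=kd/\iota\le M$. The coarse grid $s_j=t_{\lfloor jM/\kappa\rfloor}$ has steps $\Delta_j\in[1/(2\kappa),2/\kappa]$. Let $\tilde X_j$ be the Euler scheme on this grid. It is a function of the standard Gaussian vector $G\in\mathbb R^{d(\kappa+1)}$ formed by $G_0$ and the normalized Brownian increments.

The usual moment and strong Euler estimates involve only Hilbert norms. Applied to $X/\sqrt d$, they give
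$$\mathbb E|X_t|^4\le Cd^2,\qquad\|X_t-X_s\|^2\le Cd|t-s|,\qquad\|X_{s_j}-\tilde X_j\|^2\le Cd/\kappa=C\iota/k.\tag{A.4}$$

**A dictionary valid for all models.** Associate with each model the function of $G$
$$\mathsf S=\kappa^{-1/2}\big(b^1(\tilde X_j)\big)_{j<\kappa}\ \text{ in case (i)},\qquad\mathsf S=(\kappa d)^{-1/2}\big(\tilde X_j,b(\tilde X_j)\big)_{j<\kappa}\ \text{ in case (ii)}.$$
Then $\|\mathsf S\|\le C$. Let $\mathsf S_a$ be its Hermite component of degree $a$. We claim that
$$\sum_{a>k}\|\mathsf S_a\|^2\le C/k.\tag{A.5}$$

In case (i), each $b^1(\tilde X_j)$ is $C$-Lipschitz in $G$. Hence $\sum_aa\|\mathsf S_a\|^2=\mathbb E|\nabla\mathsf S|^2\le C$, which gives (A.5).

In case (ii), let $G'$ be an $e^{-1/k}$-correlated copy of $G$, and set $e_j=\|\tilde X_j(G)-\tilde X_j(G')\|^2$. Then $e_0\le Cd/k$ and
$$e_{j+1}\le(1+L\Delta_j)^2e_j+\Delta_j\big(2L^2e_j+4k^{-1}\|\sigma(\tilde X_j)\|^2\big).$$
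So $e_j\le Cd/k$. Therefore $2\sum_a(1-e^{-a/k})\|\mathsf S_a\|^2=\|\mathsf S(G)-\mathsf S(G')\|^2\le C/k$, which again gives (A.5).

The projections $\sum_{a\le k}\mathsf S_a$ lie in a ball of radius $C$ in a space of dimension at most
$$2d\kappa\binom{d(\kappa+1)+k}{k}\le2d^2k\big(e(2d^2+1)\big)^k\le d^{Ck}.$$
Choose at most $\exp(d^{Ck})$ models whose projections form a $k^{-1/2}$-net of all projections. Let $\mathcal A$ be the set of their targets $f$. Every model then has a selected neighbor, marked by $\circ$, with $\|\mathsf S-\mathsf S^\circ\|^2\le C/k$.

This implies $\kappa^{-1}\sum_j\|\tilde X_j-\tilde X_j^\circ\|^2\le C\iota/k$. In case (ii) it follows from the definition of $\mathsf S$. In case (i), iterate
$$|\tilde X_{j+1}-\tilde X_{j+1}^\circ|\le(1+L\Delta_j)|\tilde X_j-\tilde X_j^\circ|+\Delta_j|f(\tilde X_j)-f^\circ(\tilde X_j^\circ)|.$$
Since $f$ and $f^\circ$ are Lipschitz, (A.4) yields
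$$\frac1{\kappa\iota}\sum_{j<\kappa}\|(f^\circ-f)(X_{s_j})\|^2\le C/k.\tag{A.6}$$

**Least squares.** Let $Y_j=(X_{s_{j+1}}-X_{s_j})/\Delta_j$, keeping only the first coordinate in case (i). The estimator minimizes over $g\in\mathcal A$ the average, over the $N$ paths, of
$$\ell_g=\frac1{\kappa\iota}\sum_{j<\kappa}\big(|g(X_{s_j})|^2-2\langle g(X_{s_j}),Y_j\rangle\big).$$
By linear growth and (A.4), $\|\max_g|\ell_g|\|\le Cd\kappa$. Symmetrization and the maximal inequality for a finite class bound the expected largest deviation of these averages from their means by
$$Cd\kappa\sqrt{\log(2|\mathcal A|)/N}\le d^{C_2k}/\sqrt N .$$

Let $\bar Y_j=\mathbb E[Y_j|X_{s_j}]$. Up to a term not depending on $g$, $\mathbb E\ell_g$ equals $(\kappa\iota)^{-1}\sum_j\|g(X_{s_j})-\bar Y_j\|^2$. Moreover, $\|\bar Y_j-f(X_{s_j})\|^2\le C\iota/k$ by (A.4). With (A.6), the normalized risk on the coarse grid is at most
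$$C\big(1/k+d^{C_2k}/\sqrt N\big).$$
The same bound holds on the full grid, by (A.4), because each coarse cell contains at most $2M/\kappa$ grid times and the error function is $2L$-Lipschitz.

Finally, take
$$k=\Big\lfloor\min\Big\{\frac{M\iota}d,\ \frac{\log N}{4C_2\log d}\Big\}\Big\rfloor .$$
If $k\ge1$, then $d^{C_2k}/\sqrt N\le N^{-1/4}$ and the stated bounds follow. If $k=0$, the zero estimator already satisfies them. ∎

### A.3 Proof of Theorem 2.2 (iii)

Put $p=\lfloor d/2\rfloor$ and $k=\lceil2\log N/\log p\rceil$. For large $d$ we have $2k\le\sqrt p$, and hence $(2k/p)^k\le1/N$. Let $\Theta$ be a $p\times p^k$ standard Gaussian matrix, and define $r(u)=k^{-1/2}\Theta u^{\otimes k}$ on the unit sphere $\mathbb S$ of $\mathbb R^p$.

**Lipschitz approximation of $r$.** Chevet's inequality states that, for a bounded set $T$ and a standard Gaussian vector $\xi$,
$$\mathbb E\sup_{y\in T}|\Theta y|\le\mathbb E\sup_{y\in T}\langle\xi,y\rangle+\sqrt p\sup_{y\in T}|y|.$$
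The map $u\mapsto u^{\otimes k}$ is $\sqrt k$-Lipschitz on $\mathbb S$. With (F2) and (F1), it follows that for fixed $u$ and $t$,
$$\mathbb P\Big(\sup_{|u'-u|\le t}|r(u')-r(u)|>3t\sqrt p\Big)\le e^{-p/2}.$$
Let $\mathbb G$ be the set of $u\in\mathbb S$ such that $|r(u)|\le2\sqrt{p/k}$ and
$$|r(u')-r(u)|\le6\sqrt p\max(|u'-u|,1/p)\quad\text{for all }u'\in\mathbb S .$$
A union bound over dyadic $t$ gives $\mathbb P(u\notin\mathbb G)\le Ce^{-p/2}\log p$.

Let $\mathcal L$ be the set of $6\sqrt p$-Lipschitz maps from the unit ball to the ball of radius $2\sqrt{p/k}$. It is compact for the supremum norm. Restrict $r$ to a maximal $1/p$-separated subset of $\mathbb G$, extend it by Kirszbraun's theorem, and project onto the target ball. This gives an element of $\mathcal L$ within $12/\sqrt p$ of $r$ on $\mathbb G$. Using Cauchy–Schwarz outside $\mathbb G$, we obtain $\mathbb E\operatorname{dist}^2_{L^2(\mathbb S)}(r,\mathcal L)\to0$.

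Let $\tilde r$ be the element of a fixed finite $1$-net of $\mathcal L$ that is closest to $r$ in $L^2(\mathbb S)$. It is measurable in $\Theta$, and $\mathbb E\|r-\tilde r\|^2_{L^2(\mathbb S)}\le4$ for large $p$.

**The prior.** Write the first $2p$ coordinates as $(z,y)$. Give $y$ the drift $a\,\tilde r\big(z/\max(|z|,\sqrt p/2)\big)$ with $a=1/25$, and give every other coordinate zero drift. This model belongs to $\mathcal M_d^0(1)$.

Fix a grid time $t$ and draw $N$ independent test paths. Let $u_n$ be the direction of the $z$-block of the $n$-th one at time $t$. Let $g_n$ be the $y$-block of $\hat b/a$ evaluated at its state at time $t$. Consider the event
$$E=\Big\{\sum_{n\le N}|g_n-r(u_n)|^2\le\frac{Np}{4k}\Big\}.$$
The $u_n$ are independent and uniform on $\mathbb S$. The matrix $\mathsf K=(\langle u_n,u_{n'}\rangle^k)_{n,n'}$ thus satisfies $\mathbb E|\mathsf K|^2\le N+N^2(2k/p)^k\le2N$. So $|\mathsf K|^2\le8N$ with probability at least $3/4$. Condition on the $z$-blocks of all $2N$ paths, on this event.

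Let $P$ be the true joint law of $\Theta$ and the paths. Let $P_0$ be the law under which the drift is zero and $\Theta$ is independent of the paths. Girsanov's theorem gives $\mathrm{KL}(P|P_0)\le4a^2Np$.

Under $P_0$, given the paths, $(r(u_n))_n$ is centered Gaussian with covariance $k^{-1}\mathsf K\otimes I_p$. By Anderson's inequality, $P_0(E)$ is largest when all $g_n$ vanish. For $w_i\ge0$ and i.i.d. standard Gaussian $\xi_i$, Lemma 1 of Laurent and Massart (2000) states that $\mathbb P(\sum_iw_i(\xi_i^2-1)\le-2|w|\sqrt s)\le e^{-s}$. Therefore
$$P_0(E)\le\exp\Big(-\frac{9pN^2}{64|\mathsf K|^2}\Big)\le e^{-Np/60}.$$
By (F3), $P(E)\le240a^2+o(1)\le1/2$.

Removing the conditioning and using exchangeability, we get $\|g_1-r(u_1)\|^2\ge3p/(32k)$. The $z$-block has norm at least $\sqrt p/2$ except with probability $e^{-cp}$. Hence the true $y$-drift at the first test state, divided by $a$, is within $3$ of $r(u_1)$ in $L^2$. Since $p/k\to\infty$,
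$$\frac1d\,\mathbb E|\hat b(X_t)-b(X_t)|^2\ge\frac ck\ge c'\,\frac{\log d}{\log N}.$$
Averaging over the grid and bounding the maximal risk below by the Bayes risk completes the proof. ∎
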